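# A Short Proof of the Fat Shattering Generalization Bound for Multi-Class Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization bound for multi-class support vector machines stated by Dogan, Glasmachers, & Igel. For i.i.d. data and bounded score differences, it controls the risk by the fat shattering dimension and the sum of margin violations. The original derivation rests on a binary soft margin theorem, which in turn rests on covering numbers. We replace this chain by one double count on the training set, adapted from Bourneuf, Charbit, & Thomassé, and one application of Markov's inequality. Under the usual measurability convention, we obtain the multi-class bound with its printed constants, as well as the binary theorem. Both follow from a sharper inequality that has one logarithmic factor instead of two and does not require a bounded range.

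## 1 Introduction

The multi-class support vector machine (SVM) of Weston & Watkins (WW, [17]) penalizes the sum of all margin violations. Dogan, Glasmachers, & Igel (DGI, [7]) support this choice with a risk bound in which the same sum appears. This bound, equations (6) and (7) of [7], is the main theoretical result of their report. They derive it by applying a theorem of Shawe-Taylor & Cristianini [14] to each pair of classes and estimating the class probabilities with Hoeffding's inequality.

Most of the work lies in the cited theorem. Its proof absorbs the slack variables into an enlarged function space, applies a hard margin bound based on a double sample, and estimates covering numbers by the theorem of Alon et al. [2]. One could start from Bartlett's margin bounds [5] instead, or obtain the covers from partial concept classes [3, 1], but these routes still need both symmetrization and a covering theorem. The later Rademacher analysis by DGI [8] and the optimal uniform convergence theorem of [4] have deviation terms of order $\ell^{-1/2}$ in the sample size $\ell$, whereas the bound in question has order $\ell^{-1}$ up to logarithms.

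This raises two questions: Can the bound be proved without covering the function class? Can slack variables, scales, and pairs of classes be handled in a single step? We answer both affirmatively.

The closest earlier argument is due to Bourneuf, Charbit, & Thomassé [6, Theorems 6 and 8]. They prove a net theorem for partial concept classes by double counting the "clean separations" of a sample. In our terms this is the case of a hard margin at one fixed scale. Our Lemma 2 is their count, written as an exponential moment and run over many scales at once. Hanneke & Kontorovich [10] use a related moment identity for the hard margin SVM, and two-level patterns on random points already appear in the work of Talagrand [16]. Our contribution is to show that the exponential moment yields the whole soft margin, multi-class theorem from one weighted sum. The decomposition into pairs is taken from [7]. Summing over discarded examples is familiar from sample compression [9], and stratifying by the value of the dimension is familiar from [13].

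Section 2 states the bound. Section 3 contains the double count, and section 4 completes the proof. The only combinatorial tool is the Sauer–Shelah lemma, whose short proof is included in appendix A.

## 2 Multi-Class Margin Bounds

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)$ be drawn i.i.d. from a distribution $P$ on $X\times\{1,\dots,d\}$, where $\ell\ge1$ and $d\ge2$. We write $[\ell]=\{1,\dots,\ell\}$ and $q=d(d-1)/2$. Let $\mathcal H$ be a class of functions $h=(h_1,\dots,h_d):X\to\mathbb R^d$. For an SVM, $h_c(x)=\langle \boldsymbol w_c,\boldsymbol\phi(x)\rangle$. A hypothesis predicts a class with maximal score. To cover every rule for breaking ties, we count ties as errors:

$$\operatorname{risk}(h)=P\big\{(x,y)\;\big|\;h_y(x)\le h_e(x)\text{ for some }e\ne y\big\}\ .$$

As is customary, and tacit in [7], the events and suprema below are assumed to be measurable. This is automatic for a countable class of measurable functions.

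**Fat shattering.** A real-valued class $\mathcal F$ *$\gamma$-shatters* the points $x_1,\dots,x_n$ if there are thresholds $r_1,\dots,r_n$ such that for every $s\in\{\pm1\}^n$ some $f\in\mathcal F$ satisfies $s_i(f(x_i)-r_i)\ge\gamma$ for all $i$. For $\gamma>0$ such points are necessarily distinct. The supremum of these $n$ is the fat shattering dimension of $\mathcal F$ at scale $\gamma$. Following [7], $\operatorname{fat}(\gamma)$ denotes the maximum of this dimension over the $q$ classes $\{h_c-h_e\mid h\in\mathcal H\}$, $c<e$. It is non-increasing in $\gamma$.

**Margin violations.** For a target margin $\gamma>0$ and $e\ne y_i$, let

$$z_{i,e}=\max\{0,\ \gamma-h_{y_i}(x_i)+h_e(x_i)\}\ .$$

The vector $\boldsymbol z$ contains all these values. For $c<e$, the vector $\boldsymbol z^{(c,e)}$ contains the $z_{i,e}$ with $y_i=c$ and the $z_{i,c}$ with $y_i=e$. Its length $\ell^{(c,e)}$ is the number of examples labeled $c$ or $e$. We have $\sum_{c<e}\|\boldsymbol z^{(c,e)}\|_1=\|\boldsymbol z\|_1$.

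**The DGI bound.** Given a range $[a,b]$, a margin $\gamma$, and a parameter $\eta>0$, define for $m\ge1$ and $Z\ge0$

$$\begin{aligned}\epsilon(m,Z,\delta)=\frac2m\bigg(&\big[\operatorname{fat}(\gamma/16)+64\tilde D^2\big]\log_2\big(65m(1+\tilde D)^3\big)\log_2\big(9\mathrm e\,m(1+\tilde D)\big)\\&+\log_2\frac{64\,m^{1.5}(b-a)}{\delta\eta}\bigg)\ ,\end{aligned}$$

where $\tilde D=2\big(\sqrt{Z(b-a)}+\eta\big)/\gamma$ and $\mathrm e$ is Euler's number.

**Theorem 1** (bounds (6) and (7) and Theorem 1 of [7]). *Suppose that all differences $h_c-h_e$, $c<e$, take values in $[a,b]$. Let $\eta>0$ and $0<\delta<1$. With probability at least $1-\delta$, the following statements hold for all $h\in\mathcal H$ and all $0<\gamma<b-a$.*

*(i) If all $\ell^{(c,e)}$ are positive, so that the right-hand side is defined, then*

$$\operatorname{risk}(h)\le\sum_{c<e}\left(\frac{\ell^{(c,e)}}{\ell}+\frac1{\sqrt\ell}\sqrt{\frac{\ln(d(d-1))-\ln\delta}{2}}\right)\epsilon\big(\ell^{(c,e)},\|\boldsymbol z^{(c,e)}\|_1,\delta/2\big)\ .\tag{1}$$

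*(ii) For arbitrary class sizes,*

$$\operatorname{risk}(h)\in\tilde{\mathcal O}\left(\frac{d(d-1)\operatorname{fat}(\gamma/16)+\|\boldsymbol z\|_1/\gamma^2}{\ell}\right)\ .\tag{2}$$

*As in [7], this notation treats $b-a$ as a constant and suppresses logarithmic terms, including the confidence term of each pair.*

*(iii) If $d=2$, then $\operatorname{risk}(h)\le\epsilon(\ell,\|\boldsymbol z\|_1,\delta)$.*

With $h=(f,0)$, part (iii) is the binary theorem that DGI quote from [14, Corollary 6.14]. We prove it along with the other two parts.

## 3 Dropping the Covering Numbers

The idea is to count only those sets of training examples on which some hypothesis errs while it has a large margin on all the other examples. No value falls inside the margin, so these sets form an ordinary set system of small VC dimension, and there are few of them. On the other hand, large margin hypotheses with high risk would make their expected number exponentially large.

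A family $\mathcal C$ of sets *shatters* $S$ if every subset of $S$ has the form $B\cap S$ with $B\in\mathcal C$.

**Lemma 1** (Sauer–Shelah [12, 15]). *A family of subsets of an $n$-element set that shatters no set of more than $k$ elements has at most $(n+1)^k$ members.*

For a pair $p=(c,e)$ with $c<e$, define the margin and the error

$$\mu^p_h(x,y)=\begin{cases}h_c(x)-h_e(x)&\text{if }y=c,\\ h_e(x)-h_c(x)&\text{if }y=e,\\ +\infty&\text{otherwise,}\end{cases}\qquad \operatorname{err}_p(h)=P\{\mu_h^p\le0\}\ .$$

Then $\operatorname{risk}(h)\le\sum_p\operatorname{err}_p(h)$. The value $+\infty$ lets every pair use the whole sample, so class probabilities never have to be estimated.

Let $k\ge0$ be an integer and $I\subseteq[\ell]$. We call $h$ *$(p,k)$-safe on $I$* if there is a scale $\theta>0$ with

$$\operatorname{fat}(\theta/2)\le k\qquad\text{and}\qquad\mu_h^p(x_i,y_i)\ge\theta\quad\text{for all }i\in I\ .$$

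With the convention $\sup\emptyset=0$, define the random variable

$$V_{p,k,I}=\sup\big\{2^{|I|\operatorname{err}_p(h)}\;\big|\;h\in\mathcal H\text{ is $(p,k)$-safe on }I\big\}\ .$$

**Lemma 2.** *For all fixed $p$, $k$, and $I$, we have $\mathbb E\,V_{p,k,I}\le(\ell+1)^k$.*

*Proof.* We omit $p=(c,e)$ and $k$ from the notation. Let $\mathcal C$ be the random family of all $B\subseteq I$ for which some $h$ is safe on $I\setminus B$ and has $\mu_h(x_i,y_i)\le0$ for all $i\in B$.

Suppose that $\mathcal C$ shatters $S$. For each $A\subseteq S$, choose a hypothesis $h^A$ and a scale witnessing a set $B\in\mathcal C$ with $B\cap S=A$. Let $\theta$ be the least of these finitely many scales, so that $\operatorname{fat}(\theta/2)\le k$. The margin of $h^A$ is at most $0$ on $A$ and at least $\theta$ on $S\setminus A$. The case $A=S$ shows that all labels in $S$ are $c$ or $e$. Hence the functions $h^A_c-h^A_e$ shatter $(x_i)_{i\in S}$ at scale $\theta/2$, with threshold $\theta/2$ where $y_i=c$ and $-\theta/2$ where $y_i=e$. Thus $|S|\le k$, and Lemma 1 gives $|\mathcal C|\le(\ell+1)^k$.

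For fixed $B\subseteq I$, let $\pi_B$ be the conditional probability that $B\in\mathcal C$, given the examples indexed by $I\setminus B$. These examples determine which hypotheses are safe on $I\setminus B$. For any such $h$, the independent examples indexed by $B$ all satisfy $\mu_h\le0$ with probability $\operatorname{err}(h)^{|B|}$, and in that case $B\in\mathcal C$. Therefore $\operatorname{err}(h)^{|B|}\le\pi_B$, where $0^0=1$.

A hypothesis $h$ that is safe on $I$ is safe on every $I\setminus B$. Since $2^t\le1+t$ on $[0,1]$, it satisfies

$$2^{|I|\operatorname{err}(h)}\le\big(1+\operatorname{err}(h)\big)^{|I|}=\sum_{B\subseteq I}\operatorname{err}(h)^{|B|}\le\sum_{B\subseteq I}\pi_B\ .$$

The last sum does not depend on $h$, and its expectation is $\mathbb E|\mathcal C|\le(\ell+1)^k$. ∎

## 4 Generalization Analysis

We first add up the variables of Lemma 2 to obtain a risk bound. It then remains to check that the expressions in Theorem 1 are at least as large.

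### 4.1 All Pairs and Scales at Once

Let $M_\theta(h)$ be the number of pairs $(i,e)$ with $e\ne y_i$ and $h_{y_i}(x_i)-h_e(x_i)<\theta$.

**Theorem 2.** *Let $\mathcal H$ be as in section 2, not necessarily bounded, and let $0<\delta<1$. With probability at least $1-\delta$, all $h\in\mathcal H$ and all $\theta>0$ satisfy*

$$\ell\cdot\operatorname{risk}(h)\le\big(q\operatorname{fat}(\theta/2)+M_\theta(h)\big)\log_2(4\ell)+q\log_2\frac4\delta\ .\tag{3}$$

*On the same event, for all $h\in\mathcal H$ and all $\gamma>0$,*

$$\ell\cdot\operatorname{risk}(h)\le\left(q\operatorname{fat}(\gamma/4)+\frac{2\|\boldsymbol z\|_1}{\gamma}\right)\log_2(4\ell)+q\log_2\frac4\delta\ .\tag{4}$$

*Proof.* For each pair $p$ of classes, put

$$W_p=\sum_{k\ge0}\ \sum_{I\subseteq[\ell]}(4\ell)^{-k}(2\ell)^{-(\ell-|I|)}\,V_{p,k,I}\ .$$

Lemma 2 and $\ell+1\le2\ell$ give

$$\mathbb E\,W_p\le\sum_{k\ge0}2^{-k}\Big(1+\frac1{2\ell}\Big)^{\ell}\le2\sqrt{\mathrm e}<4\ .$$

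By Markov's inequality, $\frac1q\sum_pW_p\le4/\delta$ with probability at least $1-\delta$. Fix a sample for which this holds.

Given $h$ and $\theta$, let $k=\operatorname{fat}(\theta/2)$, which we may assume finite. Put $I_p=\{i\mid\mu_h^p(x_i,y_i)\ge\theta\}$ and $M_p=\ell-|I_p|$, so that $\sum_pM_p=M_\theta(h)$. Then $h$ is $(p,k)$-safe on $I_p$, and $|I_p|\operatorname{err}_p(h)\ge\ell\operatorname{err}_p(h)-M_p$. Keeping only the term $(k,I_p)$ of $W_p$ gives

$$W_p\ge(4\ell)^{-k-M_p}\,2^{\ell\operatorname{err}_p(h)}\ .$$

We multiply over $p$ and use the inequality of arithmetic and geometric means:

$$(4\ell)^{-qk-M_\theta(h)}\,2^{\ell\operatorname{risk}(h)}\le\prod_pW_p\le\Big(\frac1q\sum_pW_p\Big)^q\le\Big(\frac4\delta\Big)^q\ .$$

Taking logarithms proves (3). Every $(i,e)$ counted by $M_{\gamma/2}(h)$ has $z_{i,e}>\gamma/2$. Hence $M_{\gamma/2}(h)\le2\|\boldsymbol z\|_1/\gamma$, and (4) follows with $\theta=\gamma/2$. ∎

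### 4.2 Recovering the Original Bounds

*Proof of Theorem 1.* We work on the event of Theorem 2. Part (ii) follows from (4), because $\operatorname{fat}(\gamma/4)\le\operatorname{fat}(\gamma/16)$ and $1/\gamma\le(b-a)/\gamma^2$.

For the other parts we bound $\epsilon(m,Z,\delta)$ from below. Put $K=\operatorname{fat}(\gamma/4)+2Z/\gamma$ and $u=\eta/(b-a)$. From $\gamma<b-a$ we get $\tilde D^2\ge4Z/\gamma+4u^2$, so the square bracket in the definition of $\epsilon$ is at least $K+u^2$. The product of the two logarithms following it is at least $4\log_2(2m)\ge4$, since $9\mathrm e>16$. The last logarithm is at least $\log_2(4/\delta)-\log_2u$. As $u^2\ge\log_2u$, we obtain

$$m\,\epsilon(m,Z,\delta)\ge4K\log_2(2m)+\log_2\frac4\delta\ .\tag{5}$$

For $d=2$, $m=\ell$, and $Z=\|\boldsymbol z\|_1$, this is at least the right-hand side of (4), which proves (iii).

For (i), consider one pair and set $m=\ell^{(c,e)}$, $Z=\|\boldsymbol z^{(c,e)}\|_1$, and $t=\sqrt\ell/m$. Since $\sqrt{(\ln2)/2}>1/2$, the weight of this pair in (1) is at least $\frac m\ell(1+t/2)$. Using $t\ge\log_2t$, we find

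$$(1+t/2)\cdot4\log_2(2m)\ge2\log_2(2m)+2t\ge2\log_2(2mt)=\log_2(4\ell)\ .$$

Replacing $\delta$ by $\delta/2$ only increases $\epsilon$. By (5), the summand of this pair in (1) is therefore at least

$$\frac1\ell\left[\left(\operatorname{fat}(\gamma/4)+\frac{2\|\boldsymbol z^{(c,e)}\|_1}{\gamma}\right)\log_2(4\ell)+\log_2\frac4\delta\right]\ .$$

By (4), the sum of these $q$ quantities is at least $\operatorname{risk}(h)$. ∎

## 5 Discussion and Conclusions

The proof consists of the Sauer–Shelah lemma, a binomial expansion, and Markov's inequality for a weighted sum. It uses no enlarged function space, second sample, covering number, or Hoeffding estimate. The side conditions of the binary theorem quoted in [7] are not needed either. These are sturdiness of the class, a minimal sample size, and the absence of atoms at misclassified training points.

The argument also settles two steps that the derivation in [7] leaves open. First, each binary bound is invoked there with failure probability $\delta/2$. Together with the estimate of the class probabilities, a union bound over the pairs gives failure probability $(q+1)\delta/2$ rather than $\delta$. Averaging the $W_p$ before applying Markov's inequality shows that (1) nevertheless holds as printed. Second, the Hoeffding term in (1) contributes a quantity of order at least $\operatorname{fat}(\gamma/16)/(\sqrt\ell\,\ell^{(c,e)})$, so (1) alone does not give (2) when two classes are rare. Bound (4) gives (2) for all class sizes.

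Finally, (4) depends on the violations only through $\|\boldsymbol z\|_1$, the loss of the WW machine. The interpretation given by DGI thus carries over to the sharper bound. Since (4) is an upper bound, it does not by itself rank the WW machine against other multi-class SVMs.

## A Proof of the Sauer–Shelah Lemma

We recall the standard proof of Pajor's form of the lemma [11]: a family $\mathcal C$ of subsets of a finite set shatters at least $|\mathcal C|$ sets. This implies Lemma 1, because an $n$-element set has at most $(n+1)^k$ subsets of size at most $k$.

The claim is clear for $|\mathcal C|\le1$. Otherwise, choose an element $i$ that lies in some but not all members, and split $\mathcal C$ into $\mathcal C_0$ and $\mathcal C_1$ according to membership of $i$. By induction, these families shatter at least $|\mathcal C_0|$ and $|\mathcal C_1|$ sets, none of which contains $i$. A set shattered by either family is shattered by $\mathcal C$. If $S$ is shattered by both, then $\mathcal C$ also shatters $S\cup\{i\}$. Thus $\mathcal C$ shatters at least $|\mathcal C_0|+|\mathcal C_1|=|\mathcal C|$ sets. ∎
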